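# The Price of Learning the Restart Measure in Model Free Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk with negative drift reaches a distant level $x$ exponentially faster when it is restarted from a quasi-stationary distribution. In a model-free setting this distribution is unknown. A standard substitute is the Aldous–Flannery–Palacios algorithm, which restarts the walk from a uniformly chosen point of its own past. We show that the substitute loses an exponential factor. Quasi-stationary restart takes time of order $e^{\lambda_0x}$ and restart from a fixed point takes time of order $e^{\lambda^*x}$, whereas self-restart takes time $e^{\gamma x+o(x)}$ for an explicit $\gamma\in(\lambda_0,\lambda^*)$. In the Brownian limit, $\lambda_0:\gamma:\lambda^*=27:32:54$. For non-atomic increments we find the polynomial correction and a mixed Weibull limit law. We also determine the exponential rate of the success probability for every budget $e^{bx}$ with $b<\gamma$. This rate has a third-order phase transition at $b=\lambda_0$.

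## 1. Introduction

Many simulation tasks, from rare-event estimation to reinforcement learning with sparse rewards, yield no information until a rare state has been visited. If the dynamics are unknown, one cannot tilt them towards that state. One can still abandon a trajectory that has gone astray and restart it elsewhere. The efficiency of exploration then depends on the restart measure.

Garcia, Bermolen, Jonckheere and Shneer (2025) quantify this for random walks and Lévy processes with negative drift that must reach a high level $x$. They express the gain from restarting according to the quasi-stationary distribution (QSD) on $(0,x)$ through an exponential moment of that measure. They show that the gain is exponential for Brownian motion and conjecture its rate in general. Since the QSD depends on the unknown dynamics, they suggest approximating it by a Fleming–Viot system or by the algorithm of Aldous, Flannery and Palacios (1988). The latter, which we call *self-restart*, uses the occupation measure of the trajectory so far. We ask how much of the gain survives this substitution.

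Convergence of self-restart to a QSD has been studied on finite spaces (Benaïm and Cloez 2015), on compact spaces (Benaïm, Cloez and Panloup 2018), for diffusions in bounded domains (Benaïm, Champagnat and Villemonais 2021), under Lyapunov conditions (Mailler and Villemonais 2020), and for reducible chains (Benaïm, Berah and Germain 2026). These results describe the bulk of the occupation measure, whereas exploration is governed by the edge of its support. To our knowledge, the passage time of this algorithm over a high level has not been determined, even on the exponential scale.

Our starting point is the embedding of an urn in a branching process (Athreya and Karlin 1968), which also underlies the original analysis of the algorithm. Comparing the speed of a branching random walk with its growth rate is the classical method for heights of random trees (Devroye 1987, Pittel 1994). We use the theorem of Aïdékon (2013) on the extreme particle and $L^p$ estimates in the manner of Biggins (1992). Our Lemma 4 is an analogue of the law of large numbers for branching Brownian motion with absorption (Kesten 1978, Louidor and Saglietti 2020). Upper deviations of the maximum are known without constraints (Chauvin and Rouault 1988, Gantert and Höfelsauer 2018) and have been studied under selection (Derrida and Shi 2016). A finite budget leads to a different problem, in which the maximum must be large while the population stays small.

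### Problem Statement and Contributions

We model exploration as a one-dimensional random walk that is restarted whenever it falls to zero or below. The cost is the number of simulated steps needed to reach $x$.

1. **A new exponent.** Self-restart is exponentially faster than restart from a fixed point and exponentially slower than quasi-stationary restart (Theorem 1).

2. **Phase transition in the success probability.** We find the exact exponential rate of success for every budget $e^{bx}$ below the typical time (Theorem 2). For subexponential budgets the exponential gain disappears entirely. Splitting the budget among exponentially many parallel copies is always harmful (Corollary 1).

3. **Sharp asymptotics.** We identify the order of the passage time, including its power of $x$, and prove convergence in law (Theorem 3).

4. **The quasi-stationary benchmark.** To make the comparison rigorous, we prove the random walk form of the conjecture of Garcia et al. up to constant factors (Theorem 4).

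### Organization of the paper

Section 2 defines the two strategies and Section 3 states the results. Theorems 1 and 2 are proved in Section 4, Theorem 3 in Section 5, and Theorem 4 in Section 6.

## 2. Exploration strategies

Let $Z(n)=X_1+\dots+X_n$, where the $X_i$ are independent copies of a variable $X$ that is not almost surely zero. Put $\varphi(\lambda)=\mathbb E e^{\lambda X}$. Throughout we assume Cramér's condition:
$$\text{there is }\lambda^*>0\text{ such that }\varphi(\lambda^*)=1\text{ and }\varphi\text{ is finite near }\lambda^*. \tag{1}$$
The walk then drifts to $-\infty$, and $\varphi$ attains its minimum $\varphi_0<1$ at a unique $\lambda_0\in(0,\lambda^*)$. By Cramér's estimate, restarting from a fixed point takes time of order $e^{\lambda^*x}$ to reach $x$.

### 2.1. Strategy I: quasi-stationary restart

Let $\nu_x$ be a QSD of the walk absorbed outside $(0,x)$. Start the walk from $\nu_x$, and replace any position in $(-\infty,0]$ by a fresh sample from $\nu_x$. We write $\tau^{\nu_x}(x)$ for the number of steps needed to enter $[x,\infty)$.

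### 2.2. Strategy II: self-restart

Fix $Y_0=y_0>0$. With $U_n$ uniform on $\{0,\dots,n\}$ and independent of everything else, set
$$Y_{n+1}=\begin{cases}Y_n+X_{n+1},&\text{if }Y_n+X_{n+1}>0,\\ Y_{U_n},&\text{otherwise,}\end{cases}\qquad T(x)=\inf\{n:Y_n\ge x\}.$$
This strategy requires no knowledge of the law of $X$.

## 3. Main results

For $\theta\in(0,\lambda^*)$ let
$$\kappa(\theta)=\frac1{1-\varphi(\theta)}.$$
We have $\kappa''>0$, and $\kappa$ tends to infinity at both endpoints. Hence $\kappa'$ is a bijection onto $\mathbb R$. The function $\theta\kappa'(\theta)-\kappa(\theta)$ is increasing and is negative at $\lambda_0$. Therefore $\kappa(\theta)/\theta$ decreases up to a point $\lambda_1\in(\lambda_0,\lambda^*)$ and increases afterwards. Write $\kappa_i=\kappa(\lambda_i)$ and define
$$v=\frac{\kappa_1}{\lambda_1}=\kappa'(\lambda_1),\qquad \rho=\frac{\kappa_0}{\kappa_1}\in(0,1),\qquad \gamma=\frac{\kappa_0}{v}=\max_{0<\theta<\lambda^*}\frac{\theta\,(1-\varphi(\theta))}{1-\varphi_0}. \tag{2}$$
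Since $v<\kappa_0/\lambda_0$ and $\gamma=\rho\lambda_1$, we always have $\lambda_0<\gamma<\lambda^*$.

### 3.1. Exploration with self-restart

**Theorem 1.** *Under (1), $x^{-1}\log T(x)\to\gamma$ almost surely as $x\to\infty$.*

We next consider budgets smaller than the typical time. For $a\in(0,\gamma]$ and $b\in(0,\gamma]$, define $\Theta(a)$ and $J(b)$ by
$$\kappa'(\Theta(a))=\omega(a):=\frac{\kappa(a\wedge\lambda_0)}{a},\qquad J(b)=b\int_b^\gamma\frac{\Theta(a)}{a^2}\,da. \tag{3}$$

**Theorem 2.** *Under (1), for every $b\in(0,\gamma)$,*
$$\lim_{x\to\infty}\frac1x\log\mathbb P\big(T(x)\le e^{bx}\big)=-J(b).$$

The function $\Theta$ decreases from $\lambda^*$ to $\lambda_1$, so $J$ extends continuously by $J(0)=\lambda^*$. Differentiation gives
$$J'(b)=\frac{J(b)-\Theta(b)}b,\qquad J''(b)=-\frac{\Theta'(b)}b>0,\qquad J'(\gamma)=-\frac1\rho. \tag{4}$$
As $\kappa'(\lambda_0)=0<\kappa''(\lambda_0)$, the function $\omega$ is $C^1$ and its second derivative jumps at $\lambda_0$. Thus $J$ is $C^2$ and $J'''$ jumps at $\lambda_0$.

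The proof explains this transition. For $b\ge\lambda_0$, the optimal line of restarts climbs at constant speed in the embedded branching process. For $b<\lambda_0$, restarts from the high states of such a line would exhaust the budget before $x$ is reached. The optimal line then starts slowly and accelerates.

**Corollary 1 (Small budgets and parallel copies).**

*(i) If $\log B(x)=o(x)$, then $\mathbb P(T(x)\le B(x))\le e^{-\lambda^*x+o(x)}$.*

*(ii) Let $0<a\le b\le\gamma$. If a budget $e^{bx}$ is divided equally among $e^{ax+o(x)}$ independent copies, the probability that one of them reaches $x$ is at most*
$$\exp\big\{-\big(J(b)+(\rho^{-1}-1)a\big)x+o(x)\big\}.$$

Part (i) follows by letting $b\downarrow0$ in Theorem 2. For (ii), a union bound gives the rate $J(b-a)-a$, and $J'\le-1/\rho$ by (4).

**Theorem 3.** *Assume (1) and that the law of $X$ has no atoms. Then, as $x\to\infty$,*
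$$\frac{T(x)}{x^{-3(1-\rho)/2}\,e^{\gamma x}}\ \xrightarrow{\ d\ }\ V\mathcal E^{\rho},$$
*where $\mathcal E$ is a standard exponential variable and $V$ is an independent variable with values in $(0,\infty)$.*

The limit is a scale mixture of Weibull laws with shape $1/\rho>1$.

### 3.2. Restart with quasi-stationary measures

We write $f\asymp g$ when $f/g$ is bounded away from zero and infinity for large $x$.

**Theorem 4.** *Assume (1), and let $\nu_x$ be any QSD on $(0,x)$. Then $\tau^{\nu_x}(x)$ is geometric, and*
$$\mathbb E\,\tau^{\nu_x}(x)\asymp e^{\lambda_0x},\qquad\int_0^xe^{\lambda^*y}\,\nu_x(dy)\asymp e^{(\lambda^*-\lambda_0)x}.$$

Learning the restart measure by self-restart therefore multiplies the exploration time by $e^{(\gamma-\lambda_0)x+o(x)}$. With a linear budget the contrast is larger. Strategy I succeeds with probability $e^{-\lambda_0x+o(x)}$, while Strategy II has no exponential advantage over a single unrestarted walk.

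**Example 1. Normal increments and the Brownian limit.** Let $X$ be normal with mean $-\mu$ and variance $1$, so that $\lambda_0=\mu$ and $\lambda^*=2\mu$. Up to scaling, letting $\mu\downarrow0$ amounts to simulating a Brownian motion with drift on a finer and finer grid. Uniformly in $q\in[0,2]$,
$$\frac{1-\varphi(q\mu)}{1-\varphi_0}\to q(2-q).$$
The maximum of $q^2(2-q)$ is attained at $q=4/3$. Hence $\gamma/\mu\to32/27$ and $\rho\to8/9$, and the power of $x$ in Theorem 3 tends to $-1/6$.

**Example 2. Birth-and-death chains.** If $X=1$ with probability $0.45$ and $X=-1$ otherwise, then $\lambda_0\approx0.1003$, $\gamma\approx0.1189$ and $\lambda^*\approx0.2007$.

## 4. Proof of Theorems 1 and 2

### 4.1. Preliminaries

**The embedding.** Consider particles on the line that never move and never die. Each launches *runs* at the times of its own Poisson process of rate one. A run launched from $y$ instantly creates particles at $y+Z(0),y+Z(1),\dots$, using a fresh copy of $Z$. We call this the *free system*.

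The *path* of the particle $y+Z(k)$ is the path of its launcher followed by the steps $X_1,\dots,X_k$. These steps are dated by the launch time. The *killed system* consists of the particles whose path stays in $(0,\infty)$, so its runs stop just before entering $(-\infty,0]$.

Let $N(s)$, $M(s)$ and $H_\theta(s)$ be the number of particles, the maximal position, and the sum of $e^{\theta z}$ over the positions $z$, in the killed system at time $s$. We write $\bar M$ and $\bar H_\theta$ for the free system, and $(\mathcal F_s)$ for the filtration. By default, the killed system starts from one stopped run issued from $y_0$, and the free system starts from one particle at $0$. The notation $\mathbb P_y$ refers to a single initial particle at $y$.

In the killed system, the next launcher is uniform among the existing particles. Listing the particles in order of creation therefore produces $(Y_n)$, and
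$$M(s)\ge x\iff T(x)<N(s). \tag{5}$$

**First moments.** Define $c_n(s)$ by $\sum_nc_n(s)z^n=e^{s/(1-z)}$. A line of descent over a period of length $s$ is specified by $j$ ordered launch times, of total volume $s^j/j!$, and by the number of steps taken from each run. Let $0=r_0<\dots<r_k$, and let $\Psi\ge0$ be a function of a path and of its numbers $n_i$ of steps dated in $(r_{i-1},r_i]$. Summing over the free particles at time $r_k$, we obtain
$$\mathbb E\sum\Psi=\sum_{n_1,\dots,n_k}\ \prod_{i=1}^kc_{n_i}(r_i-r_{i-1})\ \mathbb E\,\Psi(n_1,\dots,n_k;X_1,\dots,X_{n_1+\dots+n_k}). \tag{6}$$

Under $\mathbb P^\theta$, let the increments have law $e^{\theta z}\mathbb P(X\in dz)/\varphi(\theta)$. Let $K$ be an independent compound Poisson process with $\mathbb P^\theta(K_s=n)=c_n(s)\varphi(\theta)^ne^{-s\kappa(\theta)}$; its jumps are geometric. For $k=1$, (6) becomes
$$\mathbb E\sum\Psi=e^{s\kappa(\theta)}\,\mathbb E^\theta\big[e^{-\theta Z(K_s)}\Psi(K_s;X_1,\dots,X_{K_s})\big], \tag{7}$$
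and $Z(K_s)$ has mean $s\kappa'(\theta)$ and variance $s\kappa''(\theta)$. In particular,
$$\mathbb E_yN(s)\le\mathbb E_y\bar H_\theta(s)=e^{\theta y+s\kappa(\theta)}. \tag{8}$$
So the killed system does not explode, and $\mathbb EN(s)\le Ce^{\kappa_0s}$ under the default initial condition.

**Copies.** Each run begins with a copy of its launcher. The copies of a particle, and their copies in turn, form a Yule process of rate one. Its size at time $s$ is geometric with parameter $e^{-s}$, so
$$\mathbb P(\text{fewer than }m\text{ copies at time }s)\le me^{-s}. \tag{9}$$

We need three auxiliary lemmas. Let $I(w)=\sup_{0<\theta<\lambda^*}\{\theta w-\kappa(\theta)\}$. Then $I(v)=0$ and $I'(\kappa'(\theta))=\theta$.

**Lemma 1.** *If $p\in(1,2]$ and $0<p\theta<\lambda^*$, then*
$$\mathbb E\bar H_\theta(s)^p\le C(1+s)\exp\big(s\max\{p\kappa(\theta),\kappa(p\theta)\}\big).$$

**Lemma 2.** *Let $w=\kappa'(\theta)$ and $\beta\ge0$ satisfy $\beta+w>0$. Let $Q(s)$ count the free particles at time $s$ that lie within $s^{2/3}$ of $ws$ and whose path stays in $[-\beta s,\infty)$.*

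*(i) If $\theta<\lambda_1$, then $\mathbb P(Q(s)\ge e^{-(I(w)+\varepsilon)s})\ge e^{-o(s)}$ for every $\varepsilon>0$.*

*(ii) If $\theta>\lambda_1$, then $\mathbb P(Q(s)\ge1)\ge e^{-I(w)s-o(s)}$.*

**Lemma 3.** *For $y\ge0$ and $u>0$, put $\Phi(y,u)=\min_\theta\{\theta y+u\kappa(\theta)\}$. For every $\varepsilon>0$ there is $c>0$ such that, for large $x$, any killed system started with at least $\sqrt x$ particles strictly above $yx$ satisfies*
$$\mathbb P\big(N(ux-1)\le e^{(\Phi(y,u)-\varepsilon)x}\big)\le e^{-cx^{3/2}}.$$

### 4.2. Proofs

**Proof of Theorem 2.** Fix $b\in(0,\gamma)$ and put $t=b/\kappa_0$.

*Step 1: the optimal curve.* Let $\hat\kappa(a)=\kappa(a\wedge\lambda_0)$ and
$$u(a)=\frac b{\hat\kappa(a)-a\hat\kappa'(a)}=\frac{b}{-a^2\omega'(a)}.$$
This function is continuous, increases strictly on $(0,\lambda_0]$, and equals $t$ from $\lambda_0$ on. For $s\in[0,t]$ define
$$g(s)=\max_{b\le a\le\gamma}\Big\{\frac ba-(t-s)\,\omega(a)\Big\},\qquad\alpha(s)=\min\{a\ge b:u(a)\ge t-s\}.$$
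The derivative in $a$ of the expression in braces has the sign of $t-s-u(a)$. The maximum is therefore attained at $\alpha(s)$, which is continuous and non-increasing, with values in $[b,b\vee\lambda_0]$. Hence $g$ is convex and $C^1$, with
$$g(0)=0,\qquad g(t)=1,\qquad g'=\omega\circ\alpha>v.$$

Put $\theta(s)=\Theta(\alpha(s))$. This function is continuous and non-decreasing, and $I(g')=\theta g'-\kappa(\theta)$. It is constant on $[\bar s,t]$, where $\bar s=t-u(b)$.

For $a\ge b$, the set $\{s:\alpha(s)\le a\}$ has length $u(a)$. Since $I(\omega(\gamma))=0$, Fubini's theorem gives
$$\int_0^tI(g'(s))\,ds=\int_0^t\!\!\int_{\alpha(s)}^\gamma\Theta(a)(-\omega'(a))\,da\,ds=\int_b^\gamma\Theta(a)(-\omega'(a))\,u(a)\,da=J(b). \tag{10}$$

We also have
$$\Phi(g(s),t-s)\le b\ \text{ for }s<t,\qquad\text{with equality for }s\le\bar s. \tag{11}$$
For the inequality, test the minimum at $\alpha(s)\wedge\lambda_0$ and use $\alpha g+(t-s)\hat\kappa(\alpha)=b$. Equality at $s=0$ is the definition of $t$. For $0<s\le\bar s$ we have $\alpha(s)<\lambda_0$ and $u(\alpha(s))=t-s$. This gives $g(s)+(t-s)\kappa'(\alpha(s))=0$, so $\alpha(s)$ is the minimizer.

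*Step 2: upper bound.* We show that for every $\varepsilon>0$,
$$\mathbb P\big(T(x)\le e^{(b-\varepsilon)x}\big)\le e^{-J(b)x+o(x)}. \tag{12}$$
Choose $0=s_0<\dots<s_k=\bar s$, with $k=0$ if $\bar s=0$, and set $s_{k+1}=t$. Write $\theta_j=\theta(s_j)$ and $\delta_j=\theta_j-\theta_{j-1}\ge0$.

Let $L=\lceil\sqrt x\rceil$, and reset the clock to zero just after the $L$-th run. After $i$ runs there are at least $i$ particles, so the next run multiplies the mean of $H_\theta$ by at most $1+\kappa(\theta)/i$. The new initial population thus has at least $L$ particles, and
$$\mathbb EH_{\theta_k}(0)\le CL^{\kappa(\theta_k)}=e^{o(x)}.$$

For an integer $n\in[0,tx]$, put $r_j=n-(t-s_j)x$, so that $r_0\le0$ and $r_{k+1}=n$. By Lemma 3, (11) and the Markov property, the following two statements hold outside an event of probability $O(xe^{-cx^{3/2}})$:

- $N(tx-1)>e^{(b-\varepsilon)x}$.
- For all such $n$ and all $j\le k$ with $r_j>0$: if at least $L$ particles lie strictly above $g(s_j)x$ at time $r_j$, then $N(n-1)>e^{(b-\varepsilon)x}$.

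Suppose that both hold and that $T(x)\le e^{(b-\varepsilon)x}$. Let $n\ge0$ be the first integer with $M(n)\ge x$. If $n\ge1$, then $N(n-1)\le T(x)$ by (5). Therefore $n\le tx$, and for each $j\le k$ with $r_j>0$, fewer than $L$ particles lie strictly above $g(s_j)x$ at time $r_j$.

Take a particle in $[x,\infty)$ at time $n$, and let $\xi(r)$ be the position of its ancestor at time $r$. Let $R_j$ be the sum of the positive parts of the last $L$ steps of its path dated in $(0,r_j]$, or of all these steps if there are fewer than $L$. Then
$$\xi(r_j)-\xi(0)\le g(s_j)x+R_j .$$
This is clear if there are fewer than $L$ steps. Otherwise the endpoints of the last $L$ steps are distinct particles present at time $r_j$, so one of them is at most $g(s_j)x$. Consequently,
$$1\le\exp\Big\{\theta_k(\xi(n)-x)+\sum_{j\le k:\ r_j>0}\delta_j\big(g(s_j)x+R_j-\xi(r_j)+\xi(0)\big)\Big\}. \tag{13}$$

We sum the right side of (13) over all particles at time $n$ and apply (6). Apart from the terms $R_j$, the initial position has coefficient $\theta_k$, and a step dated in $(r_i,r_{i+1}]$ has coefficient $\theta_i$. At most $kL$ steps also occur in some $R_j$. Such a step $X$ contributes at most $\theta_iX+(\theta_k-\theta_i)X^+\le\lambda^*X^+$ to the exponent, and
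$$\mathbb Ee^{\lambda^*X^+}\le2\le(2/\varphi_0)\,\varphi(\theta_i).$$
Since $\kappa$, $g$ and the $\delta_j$ are non-negative, the expected sum is at most
$$\mathbb EH_{\theta_k}(0)\,(2/\varphi_0)^{kL}\exp\Big\{x\Big[\sum_{j=0}^k(s_{j+1}-s_j)\kappa(\theta_j)+\sum_{j=1}^k\delta_jg(s_j)-\theta_k\Big]\Big\}.$$
The prefactor and the number of values of $n$ are both $e^{o(x)}$. As the partition of $[0,\bar s]$ is refined, the bracket converges to
$$\int_0^t\kappa(\theta)\,ds+\int_0^tg\,d\theta-\theta(t)=\int_0^t\big(\kappa(\theta)-\theta g'\big)\,ds=-J(b).$$
This proves (12).

*Step 3: lower bound.* We show that for every $\varepsilon>0$,
$$\mathbb P\big(T(x)\le e^{(b+\varepsilon)x}\big)\ge e^{-J(b)x-o(x)}. \tag{14}$$
Return to the original clock. Let $\delta=t/k\le1$ and $s_i=i\delta$, and put
$$w_i=\frac{g(s_{i+1})-g(s_i)}\delta+\delta>v .$$

At time $0$, select the initial particle at $y_0$. Given the particle selected at time $s_ix$, consider the free system that it generates from then on, translated to the origin. Let $A_i$ be the event that $Q(\delta x)\ge1$ in this system, with $w=w_i$ and $\beta=0$. On $A_i$, select one of the particles counted by $Q(\delta x)$. It belongs to the killed system because $\beta=0$.

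By Lemma 2(ii), the conditional probability of $A_i$ given the past is a constant $p_i\ge e^{-\delta I(w_i)x-o(x)}$. Thus $A=\bigcap_{i<k}A_i$ has probability $\prod_ip_i$. On $A$, the $i$-th selected particle is at $(g(s_i)+\delta s_i)x+o(x)$, so $M(tx)\ge x$ for large $x$.

Let $N_i$ count the particles of the killed system at time $tx$ that are generated by the $i$-th selected particle but not by the next one. Given $\mathcal F_{s_{i+1}x}$, it is independent of the later events $A_j$. Hence (8) and (11) give
$$\mathbb E[N_i;A]\le e^{(b+\lambda^*t\delta)x+o(x)}\prod_{j\ne i}p_j .$$
The other initial particles generate a population of mean at most $Ce^{bx}$, independently of $A$. The numbers $I(w_i)$ are bounded uniformly in $i$ and $k$. Therefore
$$\mathbb E[N(tx)\mid A]\le e^{(b+C\delta)x+o(x)},$$
with $C$ independent of $k$. If $C\delta<\varepsilon$, Markov's inequality and (5) show that the left side of (14) is at least $\mathbb P(A)/2$ for large $x$. Finally, $\sum_i\delta I(w_i)\to J(b)$ as $k\to\infty$, by (10). This proves (14).

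As $J$ is continuous, (12) and (14) imply the theorem. ∎

**Proof of Theorem 1.** We have $J>0$ on $(0,\gamma)$. Theorem 2, the Borel–Cantelli lemma and the monotonicity of $T$ give $\liminf x^{-1}\log T(x)\ge\gamma$.

Conversely, fix $w\in(0,v)$ and $\eta>0$. By (9), the initial particle has at least $e^{\eta s}$ copies at time $2\eta s$, except with probability at most $e^{-\eta s}$. Apply Lemma 2(i) with $\beta=0$ to each copy, and apply Markov's inequality to $N$. Almost surely, for all large integers $s$,
$$M((1+2\eta)s)\ge ws-s^{2/3},\qquad N((1+2\eta)s)\le e^{(\kappa_0(1+2\eta)+\eta)s}.$$
By (5), $\limsup x^{-1}\log T(x)\le(\kappa_0(1+2\eta)+\eta)/w$. Let $\eta\downarrow0$ and $w\uparrow v$. ∎

### 4.3. Proofs of auxiliary lemmas

**Proof of Lemma 1.** For a martingale $A$ with paths of finite variation and $p\in(1,2]$, the Burkholder–Davis–Gundy inequality gives
$$\mathbb E|A_s-A_r|^p\le C\,\mathbb E\sum_{r<u\le s}|\Delta A_u|^p. \tag{15}$$
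For a single run, Minkowski's inequality gives
$$\Big\|\sum_{k\ge0}e^{\theta(y+Z(k))}\Big\|_p\le e^{\theta y}\sum_{k\ge0}\varphi(p\theta)^{k/p}=Ce^{\theta y}. \tag{16}$$
Apply these to $A_s=e^{-s\kappa(\theta)}\bar H_\theta(s)$, whose jumps correspond to runs. Each particle launches at rate one, so
$$\mathbb E|A_s-1|^p\le C\int_0^se^{-pu\kappa(\theta)}\,\mathbb E\bar H_{p\theta}(u)\,du=C\int_0^se^{u(\kappa(p\theta)-p\kappa(\theta))}\,du.$$
The claim follows. □

**Proof of Lemma 2.** Under $\mathbb P^\theta$, we have $|Z(K_s)-ws|\le s^{2/3}$ with probability tending to one. If $\beta>0$, the path condition also holds with probability tending to one, by the law of large numbers. If $\beta=0$, the drift is positive and the walk stays non-negative forever with positive probability. Thus (7) gives $\mathbb EQ(s)=e^{-I(w)s+o(s)}$. By Hölder's inequality,
$$\tfrac12\mathbb EQ(s)\le\|Q(s)\|_p\ \mathbb P\big(Q(s)\ge\tfrac12\mathbb EQ(s)\big)^{1-1/p}. \tag{17}$$

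For (i), choose $p\in(1,2]$ with $p\theta<\lambda_1$, so that $\kappa(p\theta)\le p\kappa(\theta)$. Since $Q(s)\le e^{-\theta ws+o(s)}\bar H_\theta(s)$, Lemma 1 gives $\|Q(s)\|_p\le e^{-I(w)s+o(s)}$.

For (ii), choose $p\in(1,2]$ with $\theta/p>\lambda_1$, so that $p\kappa(\theta/p)\le\kappa(\theta)$. Since $Q(s)\le e^{-\theta ws/p+o(s)}\bar H_{\theta/p}(s)$, Lemma 1 gives $\|Q(s)\|_p\le e^{-I(w)s/p+o(s)}$.

In both cases, (17) concludes the proof. □

**Proof of Lemma 3.** The minimizer $\theta_0$ solves $y+u\kappa'(\theta_0)=0$. Hence $\theta_0\le\lambda_0$ and $\Phi(y,u)=-uI(\kappa'(\theta_0))$. Choose $\theta\in(\theta_0,\lambda_1)$ close to $\theta_0$, and then $u'<u$ close to $u$, so that $w=\kappa'(\theta)$ satisfies
$$y+u'w>0,\qquad-u'I(w)>\Phi(y,u)-\varepsilon .$$

Put $\eta=(u-u')/3$. By (9), some initial particle above $yx$ has at least $e^{\eta x}$ copies at time $(u-u')x-1$, except with probability at most $e^{-\eta x^{3/2}}$. Apply Lemma 2(i) to each copy, with $s=u'x$ and $\beta=y/u'$. The particles counted there belong to the killed system. Each copy therefore independently produces more than $e^{(\Phi(y,u)-\varepsilon)x}$ particles with probability $e^{-o(x)}$. All the copies fail with probability at most $\exp(-e^{\eta x-o(x)})$. □

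## 5. Proof of Theorem 3

In this section the law of $X$ has no atoms. Set
$$G(s)=(1+s)^{-3/2}e^{\kappa_0s},\qquad\ell(s)=vs-\frac3{2\lambda_1}\log(1+s).$$
The proof rests on two lemmas.

**Lemma 4.** *The ratio $N(s)/G(s)$ converges in $L^1$ to an almost surely positive variable $W$.*

**Lemma 5.** *On an extension of the probability space, there is a variable $D$ with values in $(0,\infty)$ such that, for every bounded continuous $f$ and every $z\in\mathbb R$,*
$$\lim_{s\to\infty}\mathbb E\big[f(W);\,M(s)\le\ell(s)+z\big]=\mathbb E\big[f(W)\exp(-De^{-\lambda_1z})\big].$$

**Proof of Theorem 3.** For large $x$, let $s_x$ solve $\ell(s_x)=x$. Then
$$s_x=\frac xv+\frac3{2\kappa_1}\log\frac xv+o(1),\qquad G(s_x)\sim(x/v)^{-3(1-\rho)/2}e^{\gamma x}.$$

Let $\sigma_x=\inf\{s:M(s)\ge x\}$. For fixed $u$, the event $\{\sigma_x>s_x+u\}$ equals $\{M(s_x+u)<x\}$, and $x=\ell(s_x+u)-vu+o(1)$. The limit in Lemma 5 is continuous in $z$, so
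$$\mathbb E[f(W);\,\sigma_x-s_x>u]\to\mathbb E[f(W)\exp(-De^{\kappa_1u})].$$
In other words, $(W,e^{\kappa_1(\sigma_x-s_x)})$ converges in law to $(W,\mathcal E/D)$, with $\mathcal E$ independent of $(W,D)$.

By Lemma 4, $N(s_x+u)/G(s_x)\to We^{\kappa_0u}$ in probability. By monotonicity, this holds uniformly for $u$ in compact sets. Also, (5) gives $N(\sigma_x-)\le T(x)<N(\sigma_x)$ when $\sigma_x>0$. Therefore $T(x)/G(s_x)$ converges in law to $W(\mathcal E/D)^\rho$. The theorem holds with $V=v^{3(1-\rho)/2}WD^{-\rho}$. ∎

### 5.1. Proofs of auxiliary lemmas

We use two published results.

**(a) Survival of the walk.** Let $\tau_y=\inf\{n:y+Z(n)\le0\}$. For each $y>0$ there is $h(y)\in(0,\infty)$ such that
$$\varphi_0^{-n}\,\mathbb P(\tau_y>n)\sim h(y)\,n^{-3/2},\qquad\varphi_0^{-n}\,\mathbb P(\tau_y>n)\le C(1+y)e^{\lambda_0y}(1+n)^{-3/2},$$
with $C$ independent of $y$ and $n$. The left side equals $\mathbb E^{\lambda_0}[e^{-\lambda_0Z(n)};\tau_y>n]$, and the walk is centred under $\mathbb P^{\lambda_0}$. The equivalence goes back to Iglehart (1974); see Afanasyev et al. (2012, Proposition 2.1). The inequality follows by summing over $j$ the bound
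$$\mathbb P^{\lambda_0}\big(y+Z(n)\in[j,j+1],\ \tau_y>n\big)\le C(1+y)(1+j)n^{-3/2},$$
which is recalled in Aïdékon (2013, Section 2).

**(b) The extreme particle** (Aïdékon 2013, Theorem 1.1 and Section 3). Consider a supercritical discrete-time branching random walk that survives almost surely. Assume that its offspring point process $(V_i)$, which may be infinite, is non-lattice and satisfies
$$\mathbb E\sum e^{-V_i}=1,\qquad\mathbb E\sum V_ie^{-V_i}=0,\qquad\mathbb E\sum V_i^2e^{-V_i}<\infty.$$
Assume also that $\sum(1+V_i^+)e^{-V_i}\in L^p$ for some $p>1$. Then there is a variable $D'$ with values in $(0,\infty)$ such that the minimum $V_n^{\min}$ of generation $n$ satisfies
$$\mathbb P\big(V_n^{\min}\ge\tfrac32\log n+y\big)\to\mathbb E\exp(-D'e^y),\qquad y\in\mathbb R.$$
Moreover, $\mathbb P(V_n^{\min}\le\frac32\log n-y)\le C(1+y)e^{-y}$ for all $n\ge1$ and $y\ge0$.

**Proof of Lemma 4.** By (6),
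$$m(s,y):=\mathbb E_yN(s)=e^{\kappa_0s}\sum_n\mathbb P^{\lambda_0}(K_s=n)\,\varphi_0^{-n}\,\mathbb P(\tau_y>n).$$
The ratio $K_s/s$ converges to a positive constant, with exponentially small lower deviations. Thus (a) gives, for some $c>0$,
$$m(s,y)\sim c\,h(y)G(s),\qquad m(s,y)\le C(1+y)e^{\lambda_0y}G(s). \tag{18}$$

Choose $p\in(1,2]$ with $p\lambda_0<\lambda_1$, so that $\kappa(p\lambda_0)<p\kappa_0$. Then choose $\theta>\lambda_0$ close enough to $\lambda_0$ that $\kappa(p\theta)<p\kappa_0$. For $r\le t$, consider the martingale
$$A_r^t=\frac{\mathbb E[N(t)\mid\mathcal F_r]}{G(t)}=\sum_{z\text{ present at time }r}\frac{m(t-r,z)}{G(t)}.$$
By (18), each summand is at most $C(1+r)^{3/2}e^{-\kappa_0r}e^{\theta z}$. Hence (15) and (16) give
$$\mathbb E|A_t^t-A_r^t|^p\le C\int_r^\infty(1+u)^{3p/2}e^{u(\kappa(p\theta)-p\kappa_0)}\,du,$$
which tends to zero as $r\to\infty$, uniformly in $t$. For fixed $r$, the variable $A_r^t$ converges in $L^1$ as $t\to\infty$, by (18) and dominated convergence. So $A_t^t=N(t)/G(t)$ is Cauchy in $L^1$.

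The same argument applies under $\mathbb P_{y_0}$, where the limit has mean $c\,h(y_0)>0$. The initial particle launches infinitely many runs, and their first points generate independent systems of law $\mathbb P_{y_0}$. Almost surely one of these has a positive limit. Hence $W>0$. □

**Proof of Lemma 5.** Fix $\theta\in(\gamma,\lambda_1)$.

*Step 1: the free system.* Observe the free system at times $n\delta$, and map a position $z$ to $n\delta\kappa_1-\lambda_1z$. This gives a non-lattice branching random walk, in which each particle counts among its own children. The hypotheses of (b) follow from (7), the identity $\lambda_1\kappa'(\lambda_1)=\kappa_1$, and Lemma 1 applied to $\bar H_{\lambda_1}$ and $\bar H_\theta$.

Thus $\bar M(s)-\ell(s)$ has a continuous limit law along each grid $2^{-j}\mathbb N$. These laws coincide, since every grid contains the integers. As $\bar M$ is monotone and $\ell$ is Lipschitz, convergence holds along the reals. For some $\bar D$ with values in $(0,\infty)$, we obtain
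$$\mathbb P(\bar M(s)\le\ell(s)+z)\to F(z):=\mathbb E\exp(-\bar De^{-\lambda_1z}). \tag{19}$$
The tail bound in (b) gives, for all $s\ge0$ and $z\in\mathbb R$,
$$\mathbb P(\bar M(s)>\ell(s)+z)\le Ce^{-\theta z}. \tag{20}$$

*Step 2: late killing does not affect the maximum.* Let $M_r(s)\ge M(s)$ be the maximum at time $s$ of the free systems generated after time $r$ by the particles of the killed system at time $r$. Every additional particle descends from the discarded part of a run, launched at some time $u>r$ by a particle of the killed system. This discarded part starts in $(-\infty,0]$, so the sum of $e^{\theta z}$ over it has mean at most $\kappa(\theta)$. Moreover,
$$\ell(s)-\ell(s-u)\ge vu-\frac3{2\lambda_1}\log(1+u).$$
A union bound and (20) give
$$\mathbb P\big(M(s)\le\ell(s)+z<M_r(s)\big)\le Ce^{-\theta z}\int_r^\infty\mathbb EN(u)\,(1+u)^{3/2}e^{-\theta vu}\,du. \tag{21}$$
Since $\theta v>\gamma v=\kappa_0$, this tends to zero as $r\to\infty$, uniformly in $s$.

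*Step 3: convergence.* Let $D_r=\sum_ye^{\lambda_1y-\kappa_1r}\bar D_y$. The sum is over the particles of the killed system at time $r$, and the $\bar D_y$ are independent copies of $\bar D$. By (19), as $s\to\infty$,
$$\mathbb P\big(M_r(s)\le\ell(s)+z\mid\mathcal F_r\big)\to\prod_yF(z+vr-y)=\mathbb E\big[\exp(-D_re^{-\lambda_1z})\mid\mathcal F_r\big].$$
Put $W_r=\mathbb E[W\mid\mathcal F_r]$, so that $W_r\to W$. Along a subsequence of $r$, the pair $(W_r,D_r)$ converges in law to a pair $(W,D)$ with $D\in[0,\infty]$. Multiply the last display by $f(W_r)$, take expectations, and let $r\to\infty$ along this subsequence. Together with (21), this proves the stated limit.

*Step 4: the limit is non-degenerate.* It remains to show that $M(s)-\ell(s)$ is tight, which forces $0<D<\infty$. Tightness from above follows by summing (20) over the initial run.

For the other direction, choose $\beta\in(\lambda_0/\theta,1)$. Apply (21) under $\mathbb P_y$, with $r=0$ and $z=\beta y$. By (8) and (19),
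$$\limsup_{s\to\infty}\mathbb P_y\big(M(s)\le\ell(s)+\beta y\big)\le F((\beta-1)y)+Ce^{(\lambda_0-\theta\beta)y}=:\varepsilon(y),$$
and $\varepsilon(y)\to0$ as $y\to\infty$. The branching property at time $u$ and monotonicity in the starting point give
$$\limsup_{s\to\infty}\mathbb P\big(M(s)\le\ell(s-u)\big)\le\mathbb P(M(u)<y)+\varepsilon(y).$$
Since $M(u)\to\infty$ almost surely, the right side is small if we take first $y$ and then $u$ large. As $\ell(s)-\ell(s-u)\to vu$, tightness follows. □

## 6. Proof of Theorem 4

Let $\alpha_x$ be the probability that one step from $\nu_x$ stays in $(0,x)$, and let $\zeta$ be the exit position from $(0,x)$. As long as $x$ has not been reached, the restarted walk has conditional law $\nu_x$. So $\tau^{\nu_x}(x)$ is geometric with parameter $(1-\alpha_x)\,\mathbb P_{\nu_x}(\zeta\ge x)$.

The probability measure $\tilde\nu(dy)\propto e^{\lambda_0y}\nu_x(dy)$ is a QSD for the centred walk of law $\mathbb P^{\lambda_0}$, with one-step survival probability $\tilde\alpha=\alpha_x/\varphi_0$. In particular, $1-\varphi_0\le1-\alpha_x\le1$. Write $\tilde{\mathbb P}$ for the law of the centred walk started from $\tilde\nu$. From a QSD, the exit position is distributed as the position after one step, conditioned on having left. Therefore
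$$\mathbb E_{\nu_x}f(\zeta)=\frac{\tilde{\mathbb E}[e^{-\lambda_0\zeta}f(\zeta)]}{\tilde{\mathbb E}[e^{-\lambda_0\zeta}]}. \tag{22}$$

*Both exits have probability bounded below under $\tilde{\mathbb P}$.* Let $n=\lceil x^2\rceil$ and $A=[x/3,2x/3]$, with $x$ large. By Donsker's theorem, the centred walk started anywhere in $A$ survives $n$ steps and ends in $A$ with probability at least some $c>0$. The set $A$ is accessible from every point of $(0,x)$, so $\tilde\nu(A)>0$. Quasi-stationarity gives $\tilde\alpha^n\tilde\nu(A)\ge c\,\tilde\nu(A)$, and hence $\tilde\alpha^n\ge c$.

For small $\varepsilon$, the central limit theorem shows that the position at time $n$ is within $\varepsilon x$ of $\{0,x\}$ with probability at most $c/2$, uniformly in the starting point. So with probability at least $c/2$, the walk survives to time $n$ and is then in $[\varepsilon x,(1-\varepsilon)x]$. From there, Donsker's theorem bounds the probability of each exit from below.

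*The overshoots have bounded exponential moments.* Consider a centred walk with finite variance, started anywhere in a half-line. Before leaving it, the walk spends expected time at most $C(1+j)$ at distance between $j$ and $j+1$ from the boundary. This follows from the classical expression of the Green function through the two ladder-height renewal measures. Also,
$$\mathbb E^{\lambda_0}e^{-\lambda_0X}=\mathbb E^{\lambda_0}e^{(\lambda^*-\lambda_0)X}=1/\varphi_0 .$$
Summing over the position before the exit, we find that $\tilde{\mathbb E}[e^{-\lambda_0\zeta};\zeta\le0]$ and $\tilde{\mathbb E}[e^{(\lambda^*-\lambda_0)(\zeta-x)};\zeta\ge x]$ are bounded uniformly in $x$.

These two facts yield
$$\tilde{\mathbb E}e^{-\lambda_0\zeta}\asymp1,\qquad\tilde{\mathbb E}[e^{-\lambda_0\zeta};\zeta\ge x]\asymp e^{-\lambda_0x},\qquad\tilde{\mathbb E}e^{(\lambda^*-\lambda_0)\zeta}\asymp e^{(\lambda^*-\lambda_0)x}.$$
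By (22), $\mathbb P_{\nu_x}(\zeta\ge x)\asymp e^{-\lambda_0x}$, which gives the first estimate of the theorem. Since $\varphi(\lambda^*)=1$, a one-step decomposition shows that $\int e^{\lambda^*y}\nu_x(dy)=\mathbb E_{\nu_x}e^{\lambda^*\zeta}$. The second estimate now follows from (22). ∎

## 7. Conclusion

Self-restart recovers only part of the advantage of quasi-stationary restart. The edge of the occupation measure advances at a finite speed in logarithmic time, and this speed sets the exponent $\gamma$. The shortfall is largest for small budgets, where none of the exponential gain remains. An estimator of a QSD that is meant for exploration should therefore be judged by how fast it builds the tail, as well as by its convergence in the bulk.

Our results concern discrete time, and they cover Lévy processes only when simulated on a time grid. We have not determined the law of $V$ in Theorem 3 explicitly. It would be useful to know how far the gap $\gamma-\lambda_0$ can be reduced by giving more weight to recent states, and what the corresponding gap is for a Fleming–Viot system with the same total budget.

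## References

Afanasyev VI, Böinghoff C, Kersting G, Vatutin VA (2012) Limit theorems for weakly subcritical branching processes in random environment. *J. Theoret. Probab.* 25.

Aïdékon E (2013) Convergence in law of the minimum of a branching random walk. *Ann. Probab.* 41. arXiv:1101.1810.

Aldous D, Flannery B, Palacios JL (1988) Two applications of urn processes: the fringe analysis of search trees and the simulation of quasi-stationary distributions of Markov chains. *Probab. Engrg. Inform. Sci.* 2.

Athreya KB, Karlin S (1968) Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* 39.

Benaïm M, Berah T, Germain P (2026) Selection principles for quasi-stationary distributions and reinforcement processes. arXiv:2606.25857.

Benaïm M, Champagnat N, Villemonais D (2021) Stochastic approximation of quasi-stationary distributions for diffusion processes in a bounded domain. arXiv:1904.08620.

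Benaïm M, Cloez B (2015) A stochastic approximation approach to quasi-stationary distributions on finite spaces. arXiv:1405.0448.

Benaïm M, Cloez B, Panloup F (2018) Stochastic approximation of quasi-stationary distributions on compact spaces and applications. arXiv:1606.06477.

Biggins JD (1992) Uniform convergence of martingales in the branching random walk. *Ann. Probab.* 20.

Chauvin B, Rouault A (1988) KPP equation and supercritical branching Brownian motion in the subcritical speed area. Application to spatial trees. *Probab. Theory Related Fields* 80.

Derrida B, Shi Z (2016) Large deviations for the branching Brownian motion in presence of selection or coalescence. arXiv:1601.04652.

Devroye L (1987) Branching processes in the analysis of the heights of trees. *Acta Inform.* 24.

Gantert N, Höfelsauer T (2018) Large deviations for the maximum of a branching random walk. arXiv:1802.03960.

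Garcia E, Bermolen P, Jonckheere M, Shneer S (2025) Efficiency of parallel and restart exploration strategies in model free stochastic simulations. arXiv:2503.03565.

Iglehart DL (1974) Random walks with negative drift conditioned to stay positive. *J. Appl. Probab.* 11.

Kesten H (1978) Branching Brownian motion with absorption. *Stochastic Process. Appl.* 7.

Louidor O, Saglietti S (2020) A strong law of large numbers for super-critical branching Brownian motion with absorption. arXiv:1708.08440.

Mailler C, Villemonais D (2020) Stochastic approximation on non-compact measure spaces and application to measure-valued Pólya processes. arXiv:1809.01461.

Pittel B (1994) Note on the heights of random recursive trees and random $m$-ary search trees. *Random Structures Algorithms* 5.
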